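# The Hardest Menu: Minimax Regret of Stochastic Linear Bandits for Every Family of Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic linear bandits in which the learner is offered a *menu* of actions from a known family $\mathcal A\subseteq\mathbb R^N$, such as the groups of sensors over which a network can average. Depending on the family, the optimal regret can be as low as $\sqrt{NT}$ or as high as $N\sqrt T$. We determine it for every family and every horizon, up to polylogarithmic factors. On the hardest menu it equals $\min\{T,\Gamma(\mathcal A)\sqrt T\}$, where $\Gamma$ is an explicit packing functional of convex hulls. The lower bound uses one fixed, known menu and holds against all adaptive policies. The upper bound is attained by FlatElim, an algorithm that also handles changing menus and known costs. As a consequence, a family admits low regret only if it is close to a sum of logarithmically many finite sets, each with a small product of dimension and log-cardinality.

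## 1. Introduction

A bandit learner often has far more actions than unknown parameters. In a sensor network with $N$ nodes, an action may wake up a group of sensors and return their average reading. There are $N$ unknowns, but there can be exponentially many groups. The design of the network fixes which groups are possible. Batteries and interference decide which of them are on offer. We call the first collection the *family* and the second the *menu*.

Hanawal, Saligrama, Valko and Munos (2015) introduced such group actions on graphs. They proved an upper bound of order $d\sqrt T$, where $d$ is an effective dimension, and a lower bound of order $\sqrt{dT}$ on particular graphs. They also asked how the regret depends on the set of available probes. The same gap runs through the theory of linear bandits. For polynomially many actions the smaller rate is correct, and for a cube the larger one is. For a general family, the correct rate has not been known.

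We show that, up to polylogarithmic factors, the regret on the hardest menu is $\min\{T,\Gamma(\mathcal A)\sqrt T\}$, where

$$\Gamma(\mathcal A)=\sup\ \rho\,\log \operatorname{pack}\big(\operatorname{conv}(L\mathcal B),\rho\big).$$

The supremum is over scales $\rho$, finite sets $\mathcal B\subseteq\mathcal A$, and linear maps $L$ that send $\mathcal B$ into the Euclidean unit ball. We assume no symmetry, convexity or product structure.

## 2. Related Work

In dimension $N$, regret $\tilde O(N\sqrt T)$ is always attainable (Dani et al., 2008; Abbasi-Yadkori et al., 2011). With $K$ actions, so is $\tilde O(\sqrt{NT\log K})$ (Auer, 2002; Chu et al., 2011; Lattimore and Szepesvári, 2020). Matching lower bounds are known for specific sets, such as products of circles, cubes and balls (Dani et al., 2008; Rusmevichientong and Tsitsiklis, 2010; Shamir, 2015).

Spectral bandits (Valko et al., 2014) are a special case of kernel bandits. For every kernel, Ma and Scarlett (2026) prove a lower bound in terms of an effective dimension. With the upper bound of Camilleri et al. (2021), this settles the problem up to logarithms when $K$ is polynomial. A factor $\sqrt{\log K}$ remains, and it is polynomial in $N$ for the families we study. General bounds based on the decision-estimation coefficient leave a similar gap (Foster et al., 2021; Chen et al., 2024).

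The closest work uses the Gaussian width of an experimental design. Katz-Samuels et al. (2020) and Wagenmaker et al. (2021) prove upper bounds in terms of it. Maiti et al. (2026) show that it governs *non-adaptive* identification of a good action, and they prove adaptive lower bounds for several structured sets. They also construct a union of balls on which adaptive sampling beats the width by a polynomial factor. A general adaptive lower bound must get around such examples. We do so by passing to a subset, as in hereditary discrepancy (Lovász et al., 1986). Our formula is also similar in spirit to the volume bounds of Hardt and Talwar (2010) for differential privacy.

Our main contribution is a lower bound for adaptive policies under stochastic rewards that is tight for every family. To our knowledge, it is the first such bound. We pair it with a structure theorem and an algorithm.

The proofs borrow several tools:

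- conditioning to reduce correlations (Montanari, 2008; Raghavendra and Tan, 2012);
- soft covering (Wyner, 1975; Han and Verdú, 1993);
- Talagrand's (1996) transport inequality;
- the passage from Gaussian width to volume (Milman and Pisier, 1987);
- the layered sampling of Auer (2002).

## 3. Problem Setup

We write $|\cdot|$ for the Euclidean norm, $\mathbb B^n$ for the unit ball, and $P_F$ for the orthogonal projection onto $F$. The covering number $\operatorname{cov}(K,\epsilon)$ is the least number of closed $\epsilon$-balls that cover $K$. The packing number $\operatorname{pack}(K,\rho)$ is the largest size of a *$\rho$-separated* subset of $K$, meaning one whose pairwise distances are at least $\rho$. The Gaussian width is $w(K)=\mathbb E\sup_{x\in K}\langle x,g\rangle$, with $g$ standard Gaussian.

The letters $a$ and $C$ denote positive absolute constants that may change from line to line. The absolute constant $C_0$ is chosen sufficiently large. The other constants in Sections 8 and 9 do not depend on it.

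### 3.1. Reward function

Playing $x_t\in\mathbb R^N$ returns $r_t=\langle x_t,\theta\rangle+\varepsilon_t$. The vector $\theta$ is unknown, and the $\varepsilon_t$ are independent standard Gaussians.

This includes the graph model of Hanawal et al. (2015). Let $\mathbf Q$ be the eigenbasis of the Laplacian, and let $\boldsymbol\Lambda$ hold its eigenvalues shifted by $\lambda>0$. A probe $\mathbf s$ has mean reward $\mathbf s^\top\mathbf Q\alpha$. Take $x=\sqrt\lambda\,\boldsymbol\Lambda^{-1/2}\mathbf Q^\top\mathbf s\in\mathbb B^N$ and $\theta=\boldsymbol\Lambda^{1/2}\alpha/\sqrt\lambda$. Smoothness of the reward is then a bound on $|\theta|$.

### 3.2. Menus and costs

A *menu* is a finite nonempty subset of the family $\mathcal A$. In round $t$ the learner sees a menu $\mathcal B_t$ and a function $\operatorname{cost}_t:\mathcal B_t\to[0,1]$, and it plays some $x_t\in\mathcal B_t$. Menus and costs are fixed before the game starts. Adaptively chosen menus lead to different rates (Jin, 2026). We always assume that $|\langle x,\theta\rangle|\le1$ for every offered action.

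### 3.3. Learning setting and performance metrics

With $v_t(x)=\langle x,\theta\rangle-\operatorname{cost}_t(x)$, the regret is

$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal B_t}v_t(x)-v_t(x_t)\Big).$$

We consider two minimax values.

**Fixed menu.** One known menu $\mathcal B$ is offered in all rounds, with zero costs and no further constraint on $\theta$. We set

$$R_T^*(\mathcal A)=\sup_{\mathcal B\subseteq\mathcal A}\ \inf_{\text{policy}}\ \sup_\theta\ R_T .$$

**Changing menus.** Here $\mathcal A\subseteq\mathbb B^N$ and $|\theta|\le c$. The learner knows $\mathcal A$, $c$ and $T$. We write $R_T^*(\mathcal A,c)$ for the minimax regret over all such $\theta$ and all sequences of menus and costs.

## 4. From Counting Actions to Measuring Them

The bound $\sqrt{NT\log K}$ multiplies a dimension by an entropy. It is wasteful when most of the entropy lies in a few directions. Our first quantity allows those directions to be removed before counting.

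**Definition 1 (Flat dimension).** For $\mathcal A\subseteq\mathbb B^N$, $\epsilon>0$ and integers $k\ge1$, let

$$H_k(\mathcal A,\epsilon)=\min_{\dim F<k}\log\operatorname{cov}(P_{F^\perp}\mathcal A,\epsilon),\qquad D(\mathcal A,\epsilon)=\max_{k\ge1}\,k\,H_k(\mathcal A,\epsilon),$$

where $F$ ranges over linear subspaces.

Thus $e^{H_k}$ parallel flats of dimension below $k$ are needed to approximate $\mathcal A$. Note that $H_k=0$ for $k>N$. Our second quantity involves no choice of scale or coordinates.

**Definition 2 (Hull entropy).** For $\mathcal A\subseteq\mathbb R^N$, let $\Gamma(\mathcal A)$ be the supremum of $\rho\log\operatorname{pack}(\operatorname{conv}(L\mathcal B),\rho)$ over all $\rho>0$, menus $\mathcal B\subseteq\mathcal A$, and linear maps $L:\mathbb R^N\to\mathbb R^N$ with $L\mathcal B\subseteq\mathbb B^N$.

**Lemma 1.** *If $\mathcal A$ spans $\mathbb R^N$ and $N\ge2$, then $a\sqrt N\le\Gamma(\mathcal A)\le2N$.*

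## 5. General Families

We first identify configurations on which learning is hard. We then find one inside every family of large flat dimension, and finally give an algorithm for small flat dimension. The proofs follow the references.

### 5.1. Lower bound

Given an integer $\ell$, call a finite set $\mathcal X\subseteq\mathbb B^n$ *$(n,h)$-rich* if

$$\log|\mathcal X|\le h\qquad\text{and}\qquad\log\operatorname{pack}(\operatorname{conv}\mathcal X,\rho)\ge n\quad\text{for }\rho=\ell^{-1}\sqrt{h/n}.$$

**Proposition 1.** *Let $\ell\ge C_0\log(2T)$ be an integer, let $h\ge\ell^7$, and let $\mathcal X$ be $(n,h)$-rich. There is a menu $\mathcal B\subseteq\mathcal X$ on which every policy has regret at least*

$$a\,\ell^{-7}\min\{T,\sqrt{nhT}\}$$

*for some $\theta$ with $|\theta|\le n/(\ell\sqrt T)$ and $\max_{x\in\mathcal X}|\langle x,\theta\rangle|\le1$.*

The proof couples a Gaussian parameter with a random action of high reward. The coupling is such that no policy can learn much about this action. We then hide the action among many independent decoys, and show that the learner cannot detect its presence even after reading the whole menu.

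### 5.2. Local structure

**Proposition 2.** *Let $\mathcal A\subseteq\mathbb B^N$ and $0<\epsilon<1$, and let $\ell\ge C_0\log(2N/\epsilon)$ be an integer. Suppose that $H=H_k(\mathcal A,\epsilon)\ge\ell^3$. Then there are an integer $n\in[7k/8,N]$, a menu $\mathcal B\subseteq\mathcal A$, and a linear map $L:\mathbb R^N\to\mathbb R^n$ with $\|L\|\le\ell/\epsilon$, such that $L\mathcal B$ is $(n,2H/\ell^2)$-rich.*

This also connects the two definitions.

**Proposition 3.** *Let $\mathcal A$ span $\mathbb R^N$, with $N\ge2$. Consider nonempty sets $\mathcal X\subseteq L\mathcal A\cap\mathbb B^N$, where $L$ is linear.*

*(i) For every such $\mathcal X$ and every $0<\epsilon<1$, we have $\sqrt{D(\mathcal X,\epsilon)}\le C\log^2(2N/\epsilon)\,\Gamma(\mathcal A)$.*

*(ii) For some finite such $\mathcal X$ and some $\epsilon\in[a/N,1/4]$, we have $\Gamma(\mathcal A)\le C\log(2N)\big(1+\sqrt{D(\mathcal X,\epsilon)}\big)$.*

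### 5.3. Algorithm: FlatElim

Let $\mathcal A\subseteq\mathbb B^N$ and $c\ge1$. Set

$$\epsilon=\frac1{c\sqrt T},\quad D=D(\mathcal A,\epsilon),\quad J=\lfloor\log_2N\rfloor+1,\quad \zeta=\sqrt{J/T},\quad \ell=\lceil C_0\log(2cNT)\rceil.$$

**Blocks.** For $0\le i<J$, choose a subspace $F_i'$ that attains $H_{2^i}$, and put $F_i=F_0'+\dots+F_i'$. Then $F_0=\{0\}$. Put $F_J=\mathbb R^N$, and let $E_i$ be the orthogonal complement of $F_i$ in $F_{i+1}$. We have $\dim E_i\le2^{i+2}$.

Since $E_i\perp F_i'$, the set $P_{E_i}\mathcal A$ has an $\epsilon$-net $\mathcal N_i\subseteq E_i\cap\mathbb B^N$ with $\log|\mathcal N_i|\le D/2^i$. Round each $x\in\mathcal A$ to $\hat x=\sum_i\hat x_i$, where $\hat x_i\in\mathcal N_i$ is nearest to $P_{E_i}x$. Then $|x-\hat x|\le\epsilon\sqrt J$. We express $\hat x$ in orthonormal bases of $\operatorname{span}\mathcal N_0,\dots,\operatorname{span}\mathcal N_{J-1}$, in that order.

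**Estimates.** The algorithm keeps disjoint sets of rounds $\Psi_1,\dots,\Psi_\ell$, initially empty. For level $s$, define

$$V=c^{-2}I+\sum_{\tau\in\Psi_s}\hat x_\tau\hat x_\tau^\top,\qquad \hat\theta_s=V^{-1}\sum_{\tau\in\Psi_s}\hat x_\tau r_\tau,$$

where $\hat x_\tau$ is the rounded action of round $\tau$. Factor $V=UU^\top$ with $U$ *upper* triangular. Let $z(x)=U^{-1}\hat x$, with blocks $z_i(x)$. Each block gets its own confidence multiplier:

$$b_s(x)=2\sum_{i<J}\beta_i|z_i(x)|,\qquad\beta_i^2=4D/2^i+\ell .$$

**Algorithm 1 (FlatElim, round $t$).** Ties are broken by a fixed rule.

1. Set $\mathcal M_1=\mathcal B_t$.
2. For $s=1,\dots,\ell$:
   - If some $x\in\mathcal M_s$ has $b_s(x)>2^{-s}$, play it, add $t$ to $\Psi_s$, and end the round.
   - Otherwise, let $\mathcal M_{s+1}$ consist of those $x\in\mathcal M_s$ for which $\langle\hat x,\hat\theta_s\rangle-\operatorname{cost}_t(x)$ is within $2(2^{-s}+\zeta)$ of its maximum over $\mathcal M_s$.
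3. If the round has not ended, play any action in $\mathcal M_{\ell+1}$.

**Theorem 1.** *For every family $\mathcal A$ that spans $\mathbb R^N$, with $N\ge2$, and every $T\ge1$,*

$$\frac{a\min\{T,\Gamma(\mathcal A)\sqrt T\}}{\log^9(2NT)}\ \le\ R_T^*(\mathcal A)\ \le\ C\log^5(2NT)\,\min\{T,\Gamma(\mathcal A)\sqrt T\}.$$

**Theorem 2.** *For every nonempty compact $\mathcal A\subseteq\mathbb B^N$, every $c\ge1$ and every $T\ge1$,*

$$\frac{a\min\Big\{T,\sqrt{T\,D\big(\mathcal A,\tfrac{N}{c\sqrt T}\big)}\Big\}}{\log^8(2cNT)}-\sqrt T\ \le\ R_T^*(\mathcal A,c)\ \le\ C\log^3(2cNT)\sqrt{T\Big(1+D\big(\mathcal A,\tfrac1{c\sqrt T}\big)\Big)}.$$

*FlatElim attains the upper bound. The lower bound holds for one fixed, known menu with zero costs.*

**Remark 1.** For spanning families with $N\ge2$, Proposition 3(i) bounds the right side of Theorem 2 by $C\log^5(2cNT)\,\Gamma(\mathcal A)\sqrt T$. So changing menus and costs are no harder than the hardest fixed menu, up to logarithms. The two scales in Theorem 2 differ by a factor $N$, which can matter when the constraint $|\theta|\le c$ is binding. Theorem 1 has no such gap.

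The next corollary says that the counting bound, applied block by block, accounts for every family with low regret.

**Corollary 1.** *Let $\mathcal A\subseteq\mathbb B^N$ span $\mathbb R^N$, with $N\ge2$. Suppose that $R_T^*(\mathcal A)\le\gamma\sqrt T$ for one horizon $T\ge4N^2$. Then, for every $0<\eta<1$, there are finite sets $\mathcal N_0,\dots,\mathcal N_{J-1}$ in mutually orthogonal subspaces such that*

$$\mathcal A\subseteq\mathcal N_0+\dots+\mathcal N_{J-1}+\eta\mathbb B^N,\qquad\dim(\operatorname{span}\mathcal N_i)\,\log|\mathcal N_i|\le\gamma^2\operatorname{polylog}(NT/\eta).$$

Indeed, Lemma 1 and Theorem 1 give $\Gamma(\mathcal A)\le C\gamma\log^9(2NT)$. Build the blocks above with $\epsilon=\eta/\sqrt J$. Each product is at most $4D$, and Proposition 3(i) bounds $D$.

### 5.4. Computational complexity

Given the blocks and the rounding map, a round of FlatElim takes time polynomial in $N$, $\ell$ and $|\mathcal B_t|$. We do not claim that optimal blocks can be found efficiently for a general family.

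## 6. Examples

### 6.1. Group actions on graphs

Let $\mathcal F$ be a collection of nonempty groups of $N\ge2$ nodes. Assume that it contains all singletons and is closed under taking nonempty subsets. Let $\mathcal A_{\mathcal F}=\{\mathbf 1_S/|S|:S\in\mathcal F\}$ be the family of averaging probes.

**Corollary 2.** *Let $W$ be the maximum of $\sum_i|S_i|^2$ over pairwise disjoint groups $S_i\in\mathcal F$. Then $R_T^*(\mathcal A_{\mathcal F})=\tilde\Theta(\min\{T,\sqrt{WT}\})$.*

For example, let a group be any part of the closed neighborhood of a node, and let $T\ge N^2$.

On a $\kappa$-regular graph, $W\le(\kappa+1)N$. Conversely, as long as half of the nodes are unused, some closed neighborhood contains at least $(\kappa+1)/2$ unused nodes. A greedy choice therefore gives $W\ge(\kappa+1)N/4$. The regret is $\tilde\Theta(\sqrt{\kappa NT})$, which is $\tilde\Theta(N^{3/4}\sqrt T)$ for $\kappa=\sqrt N$.

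Now take a graph with one hub of degree $\sqrt N$ and bounded degrees elsewhere. It has the same dimension and the same order of $\log K$. However, $W=\Theta(N)$, so its regret is only $\tilde\Theta(\sqrt{NT})$.

### 6.2. Families of large volume

Suppose that $\mathcal A$ lies in a centered ellipsoid $\mathcal E$, and let $v=(\operatorname{vol}\operatorname{conv}\mathcal A/\operatorname{vol}\mathcal E)^{1/N}>0$. Map $\mathcal E$ to the unit ball. A volume comparison gives at least $e^N$ points of the hull that are $(v/e)$-separated. These points lie in the hull of a finite subset, so $\Gamma(\mathcal A)\ge vN/e$. Every such family therefore contains a menu with regret $\tilde\Omega(\min\{T,vN\sqrt T\})$.

## 7. Conclusion

For every family of actions, we located the minimax regret between $\sqrt{NT}$ and $N\sqrt T$, up to polylogarithmic factors. The result concerns the hardest menu of the family, and an individual menu may be easier. It remains open to sharpen the logarithms, which we did not optimize, and to close the gap between the two scales in Theorem 2.

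## 8. Proof of Proposition 1

We write $\operatorname{Ent}$ for Shannon entropy and $I(\cdot\,;\cdot)$ for mutual information, in nats. We use the following result.

**Fact 1 (Talagrand, 1996).** Every random vector $V$ in $\mathbb R^n$ can be coupled with a standard Gaussian $g$ so that $\mathbb E|V-g|^2\le2\operatorname{KL}(V\,\|\,g)$.

The hull of $\mathcal X$ contains two points at distance at least $\rho$. So $\rho\le2$, and hence $n\ge h/(4\ell^2)\ge\ell^5/4$. Set

$$b=\ell^6,\quad q=\Big\lfloor\frac n{8bh}\Big\rfloor,\quad s=\frac h{\ell^3},\quad M=\lceil e^{4s}\rceil,\quad\sigma=\min\Big\{\frac1b\sqrt{\frac nT},\ \frac1{2\sqrt h}\Big\}.$$

The value $q=0$ is allowed.

**Step 1: Nearly independent actions.** Let $\mathcal Y\subseteq\operatorname{conv}\mathcal X$ be a $\rho$-separated set of size $\lceil e^n\rceil$. For each $y\in\mathcal Y$, fix a distribution $\pi_y$ on $\mathcal X$ with mean $y$. Draw $Y$ uniformly from $\mathcal Y$, and then draw $X_1,X_2,\dots$ independently from $\pi_Y$.

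By exchangeability, the numbers $u_j=\operatorname{Ent}(X_{j+1}\mid X_{1:j})\in[0,h]$ are nonincreasing. So some $j\in\{0,q,\dots,(b-1)q\}$ satisfies

$$I(X_{j+q+1};X_{j+1:j+q}\mid X_{1:j})=u_j-u_{j+q}\le h/b.$$

For this $j$ we also have

$$\log|\mathcal Y|-\operatorname{Ent}(Y\mid X_{1:j})=I(Y;X_{1:j})\le jh\le n/8.$$

Both left sides are averages of nonnegative functions of $X_{1:j}$. By Markov's inequality, some value of $X_{1:j}$ makes both functions at most three times the stated bounds. Condition on this value and renumber the remaining variables. They are still independent draws from $\pi_Y$ given $Y$, and now

$$\operatorname{Ent}(Y)\ge5n/8,\qquad I(X_{q+1};X_{1:q})\le3h/b.\tag{1}$$

**Step 2: Coupling with a Gaussian.** Let $V=\sqrt\tau\,Y+g'$, where $\tau=16n/\rho^2$ and $g'$ is an independent standard Gaussian. Nearest-point decoding recovers $Y$ from $V$, except with probability at most $|\mathcal Y|e^{-\tau\rho^2/8}\le2e^{-n}$. Fano's inequality and (1) give $I(Y;V)\ge n/2$.

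The differential entropy of $V$ exceeds that of $g'$ by $I(Y;V)$. Therefore

$$2\operatorname{KL}(V\,\|\,g)=\mathbb E|V|^2-n-2I(Y;V).$$

Expanding the square in Fact 1 gives a coupling with $\mathbb E\langle V,g\rangle\ge n+I(Y;V)$. Extend it by drawing $(Y,g')$ from their conditional law given $V$. Since $\mathbb E\langle g',g\rangle\le n$, we get $\sqrt\tau\,\mathbb E\langle Y,g\rangle\ge n/2$.

Given $(Y,g)$, draw $X_1,\dots,X_{q+1}$ independently from $\pi_Y$, and write $X=X_1$. Then (1) still holds, and

$$\mathbb E\langle X,g\rangle=\mathbb E\langle Y,g\rangle\ge\frac{\rho\sqrt n}8=\frac{\sqrt h}{8\ell}.\tag{2}$$

**Step 3: A policy learns little about $X$.** Let $\theta=\sigma g$. Consider any randomized policy that plays in $\mathcal X$ and whose randomness is independent of $(g,Y,X_{1:q+1})$. Let $Z=(x_t,r_t)_{t\le T}$ be its transcript.

Given the past and $x_t$, the vector $g$ is Gaussian with covariance at most the identity. Hence

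$$I(X_{1:q+1};Z)\le I(g;Z)\le\tfrac T2\log(1+\sigma^2)\le\frac n{2b^2}.$$

By the chain rule, some $i\in\{0,\dots,q\}$ has

$$I(X_{i+1};Z\mid X_{1:i})\le\frac n{2b^2(q+1)}\le\frac{4h}b.$$

Exchangeability and (1) now give

$$I(X;Z)=I(X_{i+1};Z)\le I(X_{i+1};X_{1:i})+I(X_{i+1};Z\mid X_{1:i})\le7h/b.\tag{3}$$

**Step 4: Hiding $X$ in a known menu.** Let $\mu$ be the law of $X$. Draw $S=(S_1,\dots,S_M)$ independently from $\mu$, and let $\mu_S$ be the empirical measure. The menu is $\{S_1,\dots,S_M\}$. Fix an arbitrary policy for every possible menu. We compare two laws, both with $\theta=\sigma g$:

- Under $\mathbb P_0$, the vector $g$ is standard Gaussian and independent of $S$.
- Under $\mathbb P_1$, an index $i^*$ is drawn uniformly, and $g$ is drawn from its conditional law given $X=S_{i^*}$.

Under both laws, $g$ is marginally standard Gaussian.

For any sequence $z=(x_t,r_t)_{t\le T}$, let $\gamma_z$ be the Gaussian law with density proportional to

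$$\exp\Big(-\tfrac12|u|^2-\tfrac12\sum_t(r_t-\sigma\langle x_t,u\rangle)^2\Big).$$

For $x$ in the support of $\mu$, define

$$f_z(x)=\frac1{\mu(x)}\int\mathbb P(X=x\mid g=u)\,\gamma_z(du),\qquad\bar f_z=f_z\,\mathbf 1\{f_z\le e^s\}.$$

These functions depend neither on the policy nor on $S$. Moreover $\mu(f_z)=1$, where $\mu(f)$ denotes the mean of $f$.

The density of $\mathbb P_1$ with respect to $\mathbb P_0$ is $M^{-1}\sum_i\mathbb P(X=S_i\mid g)/\mu(S_i)$. Under $\mathbb P_0$, the law of $g$ given $(S,Z)$ is $\gamma_Z$. So the likelihood ratio of $(S,Z)$ is $\mu_S(f_Z)$. The total variation distance $\Delta$ between the two laws of $(S,Z)$ therefore satisfies

$$\Delta=\mathbb E_0\big(1-\mu_S(f_Z)\big)_+\le\mathbb E_0\big[1-\mu(\bar f_Z)\big]+\mathbb E_0\big|\mu(\bar f_Z)-\mu_S(\bar f_Z)\big|.\tag{4}$$

Under $\mathbb P_0$, the menu is just part of the policy's independent randomness. Step 3 applies and gives $\mathbb E_0\,\mu(f_Z\log f_Z)=I(X;Z)\le7h/b$. Since $u\log u\ge-1$, the first term of (4) is at most

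$$(7h/b+1)/s\le8\ell^{-3}.$$

For the second term, condition on $g$ and on the noise sequence, which are independent of $S$ under $\mathbb P_0$. The transcript is then determined by the sequence of actions. So $\bar f_Z$ belongs to a fixed collection of at most $e^{hT}$ functions with values in $[0,e^s]$. By Hoeffding's maximal inequality, the second term is at most

$$e^s\sqrt{\frac{\log(2e^{hT})}{2M}}\le e^{-s}\sqrt{hT}\le\ell^{-3}.$$

The last step uses $h=s\ell^3$, $s\ge\ell^4$ and $T\le e^\ell$. Thus $\Delta\le9\ell^{-3}$.

**Step 5: Regret.** Let $G=\max_{x\in\mathcal X}|\langle x,g\rangle|$ and $\bar r=(T\sigma)^{-1}\sum_tr_t$. We have $\mathbb EG^2\le Ch$. Also $T\sigma^2h\ge1/4$, because $nh\ge b^2/4$. Hence, under both laws,

$$\mathbb E\bar r^2\le2\,\mathbb EG^2+2/(T\sigma^2)\le Ch.$$

Independence under $\mathbb P_0$ gives

$$\mathbb E_0\bar r\le\mathbb E_0\max_i\langle S_i,g\rangle\le\sqrt{2\log M}\le\sqrt{10s}.$$

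Since $\bar r$ is a function of $Z$, the Cauchy–Schwarz inequality yields

$$\mathbb E_1\bar r\le\mathbb E_0\bar r+\sqrt{2\Delta\,(\mathbb E_0\bar r^2+\mathbb E_1\bar r^2)}\le C\sqrt h\,\ell^{-3/2}.$$

By (2), $\mathbb E_1\max_i\langle S_i,g\rangle\ge\sqrt h/(8\ell)$. So the average regret under $\mathbb P_1$ is at least

$$T\sigma\sqrt h\,\Big(\frac1{8\ell}-C\ell^{-3/2}\Big).$$

On the event $\{G\le2\sqrt h,\ |g|\le3\sqrt n\}$, the parameter $\sigma g$ satisfies both constraints of the proposition. The complement has probability at most $2e^{-h}+e^{-2n}\le\ell^{-3}$. The regret never exceeds $2T\sigma G$. By Cauchy–Schwarz, the complement therefore contributes at most $CT\sigma\sqrt h\,\ell^{-3/2}$.

For large $C_0$, the admissible parameters thus contribute at least

$$\frac{T\sigma\sqrt h}{16\ell}\ge a\,\ell^{-7}\min\{T,\sqrt{nhT}\}.$$

This holds for every assignment of policies to menus. Assigning a nearly minimax policy to each menu shows that some menu has minimax regret of at least this order. ∎

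## 9. Proof of Proposition 2

We use three standard results; see Pisier (1989) or Artstein-Avidan et al. (2015).

**Fact 2 (Sudakov; Sudakov–Fernique).** We have $w(K)\ge a\rho\sqrt{\log\operatorname{pack}(K,\rho)}$. If $|Az|\le|Bz|$ for all $z$, then $w(AK)\le w(BK)$.

**Fact 3 (Maurey).** A convex combination of vectors of Euclidean norm at most 1 is within $p^{-1/2}$ of an average of $p$ of them, with repetitions allowed.

**Fact 4 (Figiel–Tomczak-Jaegermann, Pisier).** For every origin-symmetric convex body $K\subset\mathbb R^n$, there is a positive definite $S$ with $\mathbb E\|g\|_{SK}\le\sqrt n$ and $w(SK)\le C\sqrt n\log(2n)$. Here $\|\cdot\|_{SK}$ is the norm with unit ball $SK$.

Set $m=H/\ell^2\ge\ell$ and $\delta=\epsilon/\ell$.

**Step 1: A metric in which refinement fails.** We build successive partitions of $\mathcal A$. After $j$ refinements there are at most $e^{jm}$ cells, a subspace $E$, and an operator $A$ on $E$ with $I/12\preceq A\preceq\delta^{-2}I$. Every difference $z$ of two points in the same cell satisfies

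$$\langle P_Ez,AP_Ez\rangle\le1,\qquad|P_{E^\perp}z|^2\le j\delta^2.\tag{5}$$

We start with one cell, $E=\mathbb R^N$ and $A=I/4$.

Write $n_0=\dim E$ and $L_0=A^{1/2}P_E$. Stop if $n_0<k$. Otherwise, look for a subspace $G\subseteq E$ with $\dim G\ge n_0/2$ such that every cell $\mathcal C$ has $\operatorname{pack}(P_GL_0\mathcal C,1/20)\le e^m$. Stop if there is none.

If such a $G$ exists, split each cell into at most $e^m$ parts whose images under $P_GL_0$ have diameter at most $1/10$. Put

$$A'=\tfrac13\big(A+100A^{1/2}P_GA^{1/2}+I/4\big).$$

Differences within a new cell satisfy $\langle P_Ez,A'P_Ez\rangle\le1$. Moreover,

$$I/12\preceq A'\preceq34\delta^{-2}I,\qquad\det A'\ge3^{-n_0}101^{n_0/2}\det A\ge e^{n_0}\det A.$$

Remove from $E$ the eigenspaces of $A'$ with eigenvalue above $\delta^{-2}$. Let the new $A$ be the restriction of $A'$ to what remains. The removed component of $z$ has norm at most $\delta$, so (5) is preserved.

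To bound the number of refinements, let $\Phi=\log\det(100\delta^{-2}A^{-1})$. Then

$$n_0\le\Phi\le n_0\log(1200\delta^{-2})\le n_0\ell/2.$$

Passing from $A$ to $A'$ lowers $\Phi$ by at least $n_0$. Removing eigenspaces discards only positive terms. So each refinement multiplies $\Phi$ by at most $1-2/\ell$. After $\lceil\ell^2/2\rceil$ refinements we would have $n_0\le\Phi\le N\ell e^{-\ell}<1$. The process therefore stops with $j<\ell^2$.

Suppose that it stops with $n_0<k$. By (5), fewer than $e^H$ balls of radius $\epsilon$ then cover $P_{E^\perp}\mathcal A$. This contradicts the definition of $H$. So the process stops with $n_0\ge k$ because no suitable $G$ exists. Note that $\|L_0\|\le1/\delta=\ell/\epsilon$.

Call $\mathcal C\subseteq\mathcal A$ a *cluster* if $|\mathcal C|=\lfloor e^m\rfloor+1$ and $L_0\mathcal C$ has diameter at most 1. We have shown the following.

> (∗) For every subspace $G\subseteq E$ with $\dim G\ge n_0/2$, there is a cluster whose points are mapped by $P_GL_0$ to points at mutual distance at least $1/20$.

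A volume comparison gives $e^m\le41^{n_0}$, so $n_0\ge m/4\ge8$.

**Step 2: Few clusters suffice.** Fix a base point $x_{\mathcal C}$ in each cluster. Let $g$ be standard Gaussian in $E$. Let $\mathcal H$ be the set of operators $B=\mathbb E[\phi(g)g^\top]$, where $\phi$ is measurable with values in $L_0(\mathcal C-x_{\mathcal C})$ for some cluster $\mathcal C$. Bessel's inequality gives $\|B\|_F^2\le\mathbb E|\phi(g)|^2\le1$, where $\|\cdot\|_F$ is the Frobenius norm.

Let $\mathcal Q=\{Q:0\preceq Q\preceq I,\ \operatorname{tr}Q\ge3n_0/4\}$. For $Q\in\mathcal Q$, the eigenvectors with eigenvalue at least $1/2$ span a space $G$ of dimension at least $n_0/2$, and $|Qz|\ge|P_Gz|/2$ for all $z$. By (∗) and Fact 2, some cluster has

$$w\big(QL_0(\mathcal C-x_{\mathcal C})\big)\ge3a_1\sqrt m,$$

where $a_1>0$ is an absolute constant. Choosing $\phi(g)$ to be the maximizer gives $B\in\mathcal H$ with $\operatorname{tr}(QB)\ge3a_1\sqrt m$.

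Apply the minimax theorem to $\mathcal Q$ and the closed convex hull of $\mathcal H$. After an approximation, we obtain $\bar B\in\operatorname{conv}\mathcal H$ with $\operatorname{tr}(Q\bar B)\ge2a_1\sqrt m$ for all $Q\in\mathcal Q$.

Let $p=\lfloor n_0/8\rfloor$. By Fact 3, some average $\hat B$ of operators $B_1,\dots,B_p\in\mathcal H$ has $\|\hat B-\bar B\|_F\le p^{-1/2}$. Since $\|Q\|_F\,p^{-1/2}\le4\le a_1\sqrt m$,

$$\operatorname{tr}(Q\hat B)\ge a_1\sqrt m\qquad\text{for all }Q\in\mathcal Q.\tag{6}$$

Let $\mathcal B$ be the union of the corresponding clusters $\mathcal C_1,\dots,\mathcal C_p$. Then $\log|\mathcal B|\le m+\log N\le h$, where $h=2m$.

Let $E_1$ be the orthogonal complement in $E$ of the $p$ vectors $L_0x_{\mathcal C_j}$. Put $n=\dim E_1\ge7n_0/8$ and $L=P_{E_1}L_0$, and identify $E_1$ with $\mathbb R^n$. Since $L$ annihilates the base points, $L\mathcal B\subseteq\mathbb B^n$.

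Let $K=\operatorname{conv}(L\mathcal B)$. If $G\subseteq E_1$ has dimension at least $7n/8$, then $\dim G\ge49n_0/64$, so $P_G\in\mathcal Q$. By (6), every such $G$ satisfies

$$w(P_GK)\ge\max_j\operatorname{tr}(P_GB_j)\ge a_1\sqrt m.\tag{7}$$

**Step 3: From width to packing.** Let $\rho=\ell^{-1}\sqrt{h/n}$, and suppose that $\log\operatorname{pack}(K,\rho)<n$. Then the symmetric convex body $K_1=K-K+\rho\mathbb B^n$ is covered by at most $e^{2n}$ balls of radius $3\rho$.

Take $S$ from Fact 4 for $K_1$. Let $W$ be the span of the eigenvectors of $S$ with eigenvalue below $e^{-20}/\rho$, and let $u=\dim W$. We claim that $u\le n/8$.

Suppose not. Jensen's inequality gives $\mathbb E\|P_Wg\|_{SK_1}\le\sqrt n$, while $\mathbb E|P_Wg|\ge\sqrt u/2$. So the average of $\|\cdot\|_{SK_1}$ over the unit sphere of $W$ is at most $2\sqrt8<6$. Polar integration and Jensen's inequality give

$$\operatorname{vol}_u(SK_1\cap W)\ge6^{-u}\operatorname{vol}_u(\mathbb B^u).$$

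On the other hand, $SK_1\cap W\subseteq P_WSK_1$. The latter set is covered by at most $e^{2n}\le e^{16u}$ balls of radius $3e^{-20}$. Comparing volumes gives $1/6\le3e^{-4}$, which is false. This proves the claim.

Now let $G=W^\perp$, so that $|P_Gz|\le e^{20}\rho\,|Sz|$ for all $z$. The body $K_1$ contains a translate of $K$. Facts 2 and 4 therefore give

$$w(P_GK)\le e^{20}\rho\,w(SK_1)\le C\sqrt h\,\frac{\log(2n)}\ell\le\frac{C\sqrt m}{C_0}.$$

For large $C_0$ this contradicts (7). Hence $L\mathcal B$ is $(n,h)$-rich. ∎

## 10. Proofs of Lemma 1, Proposition 3 and Corollary 2

We use the Gilbert–Varshamov bound: for every $p\ge1$, the cube $\{0,1\}^p$ has at least $e^{p/8}$ points at mutual Hamming distance at least $p/4$.

**Proof of Lemma 1.** For $K\subseteq\mathbb B^N$, a volume comparison gives

$$\rho\log\operatorname{pack}(K,\rho)\le\rho N\log(1+2/\rho)\le N\min\{2,\sqrt{2\rho}\}.\tag{8}$$

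This proves the upper bound.

For the lower bound, map a basis contained in $\mathcal A$ to the standard basis. Form $p=\lfloor N/2\rfloor$ disjoint pairs of basis vectors, and consider the averages of one vector from each pair. At least $e^{p/8}$ of these averages are $(2p)^{-1/2}$-separated. So $\Gamma(\mathcal A)\ge a\sqrt N$. ∎

**Proof of Proposition 3.** Write $\Gamma=\Gamma(\mathcal A)$.

(i) Let $\ell=\lceil C_0\log(2N/\epsilon)\rceil$, and choose $k$ with $D(\mathcal X,\epsilon)=kH_k$. If $H_k<\ell^3$, then $D(\mathcal X,\epsilon)\le N\ell^3\le C\ell^3\Gamma^2$ by Lemma 1. Otherwise, Proposition 2 gives an $(n,h)$-rich linear image of a menu of $\mathcal A$, with $nh\ge kH_k/\ell^2$. Then

$$\Gamma\ge\rho n=\sqrt{nh}/\ell\ge\sqrt{D(\mathcal X,\epsilon)}/\ell^2.$$

(ii) Choose $\mathcal X=L\mathcal B$ and $\rho\le2$ with $\rho\log\operatorname{pack}(\operatorname{conv}\mathcal X,\rho)\ge\Gamma/2$. Inequality (8) and Lemma 1 give $\rho\ge a/N$. Let $\epsilon=\rho/8$ and $D=D(\mathcal X,\epsilon)$.

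For any $k\ge1$, choose $F$ that attains $H_k$, and an $\epsilon$-net of $P_{F^\perp}\mathcal X$ with at most $e^{D/k}$ points in the unit ball. By Fact 3, every point of $P_{F^\perp}\operatorname{conv}\mathcal X$ is within $2\epsilon$ of an average of $\lceil\epsilon^{-2}\rceil$ net points. The unit ball of $F$ has an $\epsilon$-net of size at most $(3/\epsilon)^k$.

Together these nets cover $\operatorname{conv}\mathcal X$ by balls of radius $3\epsilon<\rho/2$. Hence

$$\log\operatorname{pack}(\operatorname{conv}\mathcal X,\rho)\le k\log(3/\epsilon)+\frac{2D}{k\epsilon^2}.$$

Taking $k=\lfloor\sqrt D/\epsilon\rfloor+1$ and multiplying by $\rho=8\epsilon$ proves (ii). ∎

**Proof of Corollary 2.** By Theorem 1, it suffices to show that $\Gamma=\Gamma(\mathcal A_{\mathcal F})$ equals $\sqrt W$ up to powers of $\log(2N)$.

*Lower bound.* Sort an optimal collection of groups by dyadic size, keep the size class that contributes most, and shrink its groups to a common size. This gives $\nu$ disjoint groups of size $u$, a power of two, with $\nu u^2\ge aW/\log(2N)$. If $u=1$, Lemma 1 suffices.

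Otherwise, split each group into pairs. Let the menu consist of the probes that select one node from every pair of a single group. The map $L=\sqrt{u/2}\,I$ sends these probes to unit vectors. The averages of one such vector per group form a copy of $\{0,1\}^{\nu u/2}$, in which each coordinate contributes $4/(u\nu^2)$ to the squared distance. At least $e^{\nu u/16}$ of them are $(2\nu)^{-1/2}$-separated. So $\Gamma\ge a\,u\sqrt\nu$.

*Upper bound.* Fix $k\le N$, and note that $N\le W$. Let $u=\lfloor W/k\rfloor+1$. Let $U$ be the union of a maximal disjoint collection of groups of size $u$. Then $|U|\le W/u<k$, and every group has fewer than $u$ nodes outside $U$.

Modulo $\mathbb R^U$, a probe is determined by its size and by its nodes outside $U$. There are at most $(N+1)^u$ possibilities. For any $L$ and any $\mathcal X\subseteq L\mathcal A_{\mathcal F}\cap\mathbb B^N$, the choice $F=L\mathbb R^U$ therefore gives

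$$kH_k(\mathcal X,\epsilon)\le ku\log(N+1)\le2W\log(N+1).$$

Proposition 3(ii) yields $\Gamma\le C\sqrt W\log^{3/2}(2N)$. ∎

## 11. Analysis of FlatElim

We keep the notation of Section 5.3 and let $k_i=\dim\operatorname{span}\mathcal N_i\le2^{i+2}$. If $|\mathcal N_i|\ge2$, then $2^i\le D/\log2$. Otherwise $k_i\le1$. In both cases $k_i\le6D+1$, so

$$\beta_i^2k_i\le16D+\ell(6D+1).\tag{9}$$

**Lemma 2.** *With probability at least $1-1/T$, in every round, for every level $s$ and every $x\in\mathcal A$,*

$$|\langle\hat x,\hat\theta_s\rangle-\langle x,\theta\rangle|\le b_s(x)+\zeta.$$

*Proof.* Draw independent noises $\varepsilon_{t,s}$ in advance, and use $\varepsilon_{t,s}$ when round $t$ is assigned to level $s$. This does not change the law of the game.

Whether a round reaches level $s$, and with which set $\mathcal M_s$, depends only on the lower levels. The width $b_s$ depends only on the earlier actions of level $s$. By induction on $s$ and $t$, the set $\Psi_s$ and its actions are therefore functions of the noises of levels below $s$.

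Fix a round and a level $s$, and condition on those noises. Then

$$\xi=U^{-1}\sum_{\tau\in\Psi_s}\hat x_\tau\varepsilon_{\tau,s}$$

is a centered Gaussian vector with covariance at most the identity.

Since $U^{-1}$ is upper triangular, $z_i(x)$ depends only on the blocks $i,\dots,J-1$ of $\hat x$. So it takes at most $\exp(2D/2^i)$ values. Take a union bound over these values, the $J$ blocks, the $\ell$ levels and the $T$ rounds. Except with probability $2J\ell Te^{-\ell/2}\le1/T$, we always have

$$|\langle z_i(x),\xi_i\rangle|\le\beta_i|z_i(x)|.$$

Let $\theta'$ be the projection of $\theta$ onto the span of the nets. Let $\zeta_\tau=\langle x_\tau-\hat x_\tau,\theta\rangle$, so that $|\zeta_\tau|\le c\epsilon\sqrt J=\zeta$. Then

$$\langle\hat x,\hat\theta_s-\theta'\rangle=\Big\langle z(x),\ \xi+U^{-1}\sum_{\tau\in\Psi_s}\hat x_\tau\zeta_\tau-c^{-2}U^{-1}\theta'\Big\rangle.$$

The second vector on the right has norm at most $(\sum_\tau\zeta_\tau^2)^{1/2}\le\sqrt J$. The third has norm at most 1, since $\|U^{-1}\|\le c$. As $\sqrt J+1\le\beta_i$ for all $i$, the whole expression is at most $b_s(x)$ in absolute value. Finally, $|\langle x-\hat x,\theta\rangle|\le\zeta$. ∎

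**Lemma 3.** *For every level $s$, we have $|\Psi_s|\le4^sB$, where $B=C\ell^4(1+D)$.*

*Proof.* Let $V^{(i)}$ be the principal submatrix of $V$ on the blocks $i,\dots,J-1$, with $\det V^{(J)}=1$. Because $U$ is upper triangular,

$$\hat x_{\ge i}^\top(V^{(i)})^{-1}\hat x_{\ge i}=|z_{\ge i}(x)|^2.$$

By the matrix determinant lemma, adding an action with $z=z(x)$ increases $\log(\det V^{(i)}/\det V^{(i+1)})$ by

$$\log\frac{1+|z_{\ge i}|^2}{1+|z_{>i}|^2}\ \ge\ \frac{|z_i|^2}{1+|z|^2}.$$

This ratio of determinants is the determinant of a $k_i\times k_i$ Schur complement, whose eigenvalues lie in $[c^{-2},c^{-2}+T]$. Evaluating $z$ in each round just before the update, we obtain

$$\sum_{t\in\Psi_s}\frac{|z_i(x_t)|^2}{1+|z(x_t)|^2}\le k_i\log(1+c^2T)\le k_i\ell.\tag{10}$$

Every $t\in\Psi_s$ satisfies $b_s(x_t)^2/(1+|z(x_t)|^2)\ge4^{-s}/2$. When $|z|\le1$, this follows from $b_s>2^{-s}$. When $|z|>1$, it follows from $b_s\ge|z|$.

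Also $b_s^2\le4J\sum_i\beta_i^2|z_i|^2$. Summing over $t$ and using (9) and (10) gives

$$|\Psi_s|\le8\cdot4^sJ\ell\sum_i\beta_i^2k_i\le4^sB.\qquad∎$$

### 11.1. Proof of Theorem 2

**Upper bound.** Assume the event of Lemma 2. When an elimination occurs at level $s$, all estimates on $\mathcal M_s$ are accurate to within $2^{-s}+\zeta$. So an optimal action survives, and every action in $\mathcal M_{s+1}$ has gap at most $4(2^{-s}+\zeta)$.

All gaps are at most 3. Hence a round in $\Psi_s$ has regret at most $8\cdot2^{-s}+4\zeta$, also for $s=1$. Lemma 3 gives $|\Psi_s|\le\min\{T,4^sB\}\le2^s\sqrt{BT}$. Adding the unassigned rounds and the failure event,

$$R_T\le8\ell\sqrt{BT}+4T(2^{-\ell}+\zeta)+3\le C\ell^3\sqrt{T(1+D)}.$$

**Lower bound.** We use the classical bound for independent arms.

**Fact 5 (Lattimore and Szepesvári, 2020, Theorem 15.2 and its proof).** Let $2\le k\le T+1$. On $k$ arms with unit-variance Gaussian rewards, every policy has regret at least $\sqrt{(k-1)T}/27$ for some mean vector in $[0,1]^k$ of $\ell_1$ norm at most $\frac32\sqrt{(k-1)/T}$.

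Now let $\epsilon=N/(c\sqrt T)$ and $D=D(\mathcal A,\epsilon)$. We may assume $D>0$, which forces $\epsilon<1$. Choose $k\le N$ with $D=kH_k$. Our value of $\ell$ meets the requirements of Propositions 1 and 2.

*Case $H_k\ge\ell^9$.* Proposition 2 gives an $(n,h)$-rich set $L\mathcal B$ with $h\ge\ell^7$ and $nh\ge D/\ell^2$. Apply Proposition 1 to it. Choose one preimage in $\mathcal B$ of each action of the resulting menu, and replace each parameter $\theta$ by $L^\top\theta$. The mean rewards are unchanged, and

$$|L^\top\theta|\le\frac\ell\epsilon\cdot\frac n{\ell\sqrt T}\le c.$$

The regret is at least $a\ell^{-8}\min\{T,\sqrt{DT}\}$.

*Case $0<H_k<\ell^9$.* For every subspace of dimension below $k$, some action lies at distance more than $\epsilon$ from it. Choose $k$ actions that span a parallelepiped of maximal volume. By maximality, each of them is at distance more than $\epsilon$ from the span of the others. The vectors of the dual basis therefore have norm below $1/\epsilon$.

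Suppose $k\ge2$, and offer $\min\{k,T+1\}$ of these actions. Every mean vector in Fact 5 is realized by a parameter of norm at most

$$\frac{3}{2\epsilon}\sqrt{\frac{k-1}T}\le\frac N{\epsilon\sqrt T}=c.$$

So the minimax regret $R$ on this menu satisfies

$$R+\sqrt T\ge\tfrac1{27}\min\{T,\sqrt{kT}\}\ge\tfrac1{27}\,\ell^{-9/2}\min\{T,\sqrt{DT}\}.$$

This inequality is trivial for $k=1$. The two cases prove the lower bound. ∎

### 11.2. Proof of Theorem 1

**Upper bound.** Fix a menu $\mathcal B\ne\{0\}$. Choose a basis $y_1,\dots,y_p\in\mathcal B$ of its span with maximal volume. This is a barycentric spanner (Awerbuch and Kleinberg, 2008): by Cramer's rule, each $x\in\mathcal B$ equals $\sum_ix^{(i)}y_i$ with $|x^{(i)}|\le1$.

Replace $x$ by $(x^{(i)})_i/\sqrt N$ and $\theta$ by $\sqrt N\,(\langle y_i,\theta\rangle)_i$, padding both with zeros. This preserves the mean rewards. The new actions lie in $\mathbb B^N$, and the new parameter has norm at most $N$.

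Theorem 2 with $c=N$, Proposition 3(i) and Lemma 1 give regret at most $C\log^5(2NT)\,\Gamma(\mathcal A)\sqrt T$. The regret is also at most $2T$.

**Lower bound.** Take $\mathcal X$ and $\epsilon$ from Proposition 3(ii). Apply Theorem 2 to $\mathcal X$ with $c=N/\epsilon\le CN^2$. Since $N/(c\sqrt T)\le\epsilon$, we have $D(\mathcal X,N/(c\sqrt T))\ge D(\mathcal X,\epsilon)$. Pull the hard menu back to $\mathcal A$, as in Section 11.1. This gives

$$R_T^*(\mathcal A)+\sqrt T\ \ge\ \frac{a\min\{T,\sqrt{T\,D(\mathcal X,\epsilon)}\}}{\log^8(2NT)}.$$

The family contains two linearly independent actions, so Fact 5 also gives $R_T^*(\mathcal A)\ge\sqrt T/27$. Combining these two bounds with Proposition 3(ii),

$$R_T^*(\mathcal A)\ \ge\ \frac{a\min\{T,\sqrt T\,(1+\sqrt{D(\mathcal X,\epsilon)})\}}{\log^8(2NT)}\ \ge\ \frac{a\min\{T,\Gamma(\mathcal A)\sqrt T\}}{\log^9(2NT)}.\qquad∎$$
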